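# The Fastest Ericson Transition: A Bound for All Scattering Systems and Examples That Attain Its Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** When resonances overlap strongly, a scattering amplitude as a function of energy resembles Ericson's Gaussian random function. In the Heidelberg model, the corrections to Gaussian statistics were recently found to be of order $1/\Xi$, where $\Xi=\Gamma/D$. We ask how small they can be in any system. We prove that no causal and unitary $S$ matrix with mean resonance spacing $D$ comes closer to Ericson's function than $e^{-2\pi\Xi}/\sqrt{12(1+2\pi\Xi)}$, in relative root mean square over a long energy interval. Here $\Gamma$ may be either the correlation width or the mean resonance width. A bound of the same order holds for cross sections. For large $\Xi$ we construct systems with error $\exp(-2\pi\Xi+O(\ln^2\Xi))$, so the exponent is exact. The examples have small cross sections, broken time-reversal invariance and couplings tuned to the Hamiltonian. They can be chosen with only two channels, or with a GUE Hamiltonian and many weak channels.

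---

*Introduction* — Cross sections measured in nuclei, atoms, quantum dots and microwave resonators look alike once the resonances overlap strongly. Ericson explained this by treating the amplitude as a Gaussian random function of energy [1]. His picture was recovered from random matrix theory in Ref. [2]. Supersymmetry later gave the exact correlator [3] and the exact distribution of off-diagonal $S$-matrix elements [4]; see Ref. [5] for a review. Starting from that distribution, Köhnes, Che, Dietz and Guhr [6] derived the Gaussian limit of the unitary Heidelberg model and a correction of order $1/\Xi$. Köhnes and Guhr then treated the symplectic and orthogonal classes [7].

Reference [6] identifies $\Xi$ as the parameter governing the transition, requires many channels, and concludes that the transition is fast. These are statements about one model. Here we determine the exponential rate of the fastest transition that any model can have. We know of no earlier bound of this kind.

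*Scattering process* — A Hermitian $N\times N$ Hamiltonian $H$, coupled to $M$ channels by the columns $W_c$ of a matrix $W$, has the scattering matrix

$$S(E)=1-2\pi i\,W^\dagger\left(E-H+i\pi WW^\dagger\right)^{-1}W .\tag{1}$$

Its resonances $E_j-i\Gamma_j/2$ are the eigenvalues of $H-i\pi WW^\dagger$, and the cross sections are $\sigma_{ab}=|S_{ab}|^2$ for $a\ne b$. The lower bound uses only that $S$ is *causal and unitary*: it is analytic with norm at most one for $\operatorname{Im}E>0$, and unitary for almost all real $E$.

*Ericson's random function* — Let $\xi$ be circular complex Gaussian white noise on the real line, with $\langle|\xi([x,y])|^2\rangle=y-x$. Ericson's function of correlation width $\Gamma$ is

$$Z(E)=\int k_x(E)\,\xi(dx),\qquad k_x(E)=\sqrt{\frac{\Gamma}{2\pi}}\;\frac{i}{E-x+i\Gamma/2}.\tag{2}$$

Its correlator is $\langle Z(E+\varepsilon)\overline{Z(E)}\rangle=1/(1-i\varepsilon/\Gamma)$.

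A *family* consists of a sequence of lengths $L\to\infty$ and, for each $L$, a random causal and unitary $S$ together with a deterministic scale $\kappa>0$. Both $M$ and $\kappa$ may depend on $L$. We average over the ensemble and over the window $[0,L]$, with its edges smoothed on the scale $\Gamma$:

$$\|f\|_p^p=\frac1L\int_0^Ldx\int dE\,|k_x(E)|^2\,\langle|f(E)|^p\rangle .\tag{3}$$

The errors of the amplitude and of the cross section are

$$\Delta=\limsup_{L\to\infty}\left\|\frac{S_{ab}}{\kappa}-Z\right\|_2,\qquad \Delta_\sigma=\limsup_{L\to\infty}\left\|\frac{\sigma_{ab}}{\kappa^2}-|Z|^2\right\|_2 .\tag{4}$$

The joint law of $S$ and $\xi$ is arbitrary. Minimizing over it gives a Wasserstein distance between the laws of two random functions, of the type introduced in Ref. [8].

*Resonance overlap* — We measure the overlap by

$$\tau=\limsup_{L\to\infty}\ -\frac1L\int_0^L\left\langle\ln|\det S(x+i\Gamma/2)|^2\right\rangle dx .\tag{5}$$

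Appendix A shows that

$$\tau\le 2\pi\min(\Gamma,\bar\Gamma)/D\tag{6}$$

in each of two settings.

(i) $S$ has the form (1), with $\langle N\rangle\le L/D+o(L)$ and $\langle\sum_j\Gamma_j\rangle\le\bar\Gamma L/D+o(L)$.

(ii) $S$ is one fixed ensemble, stationary in energy, and $\det S$ is a Blaschke product over resonances of density $1/D$ and mean width $\bar\Gamma$.

For an ensemble that is stationary and ergodic in energy, which is the setting of the Heidelberg model at $N\to\infty$, we also have

$$e^{-\tau}\ge\prod_c(1-T_c).\tag{7}$$

The transmission coefficients $T_c$ are the eigenvalues of $1-\langle S\rangle^\dagger\langle S\rangle$. For weak channels the right side becomes $\exp(-\sum_cT_c)$. This is $e^{-2\pi\Xi}$ with the Weisskopf definition of $\Xi$ used in Ref. [6].

We first bound the errors from below, and then show that the exponent in the bound is attained.

**Theorem 1.** *Every family satisfies*

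$$2\Delta\sqrt{\ln(1+\Delta^{-2})}\ \ge\ e^{-\tau},\qquad\text{and hence}\qquad \Delta\ge\frac{e^{-\tau}}{\sqrt{12(1+\tau)}} .\tag{8}$$

*The same inequalities hold for $\Delta_\sigma$ with $\tau$ replaced by $\tau+\ln2+\gamma_{\rm E}$, where $\gamma_{\rm E}$ is Euler's constant.*

**Theorem 2.** *There is an absolute constant $C_0$ such that, whenever $\Xi=\Gamma/D\ge C_0$, there are families of the form (1) with*

$$\langle N\rangle=L/D,\qquad \Big\langle\sum_j\Gamma_j\Big\rangle=\Gamma L/D+o(L),\tag{9}$$

$$\Delta,\ \Delta_\sigma\ \le\ \exp\left(-2\pi\Xi+C_0\ln^2\Xi\right).\tag{10}$$

*They can be chosen in either of two ways.*

*(a) There are two channels, and $\kappa=e^{-8\pi\Xi}$.*

*(b) For any given $M'\ge1$ there are $M'+2$ channels, and $\kappa\to0$ as $L\to\infty$. Take the energy average $S(L/2+i\sqrt{L\Gamma})$ as the optical $S$ matrix. In probability, its off-diagonal elements tend to zero, $T_a,T_b\to0$, and $T_c\to1-e^{-2\pi\Xi/M'}$ for the other channels.*

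*Moreover:*

*(c) The bound (10), the limits in (b) and the inequality $\tau\le2\pi\Xi$ can be achieved with $H$ a GUE matrix of large dimension and mean level spacing $D$ at the band center. Here $W$ depends on $H$, and there are $o(L)$ further channels whose transmission coefficients add up to $o(1)$.*

Thus the smallest error compatible with Eq. (9) is $\exp(-2\pi\Xi+O(\ln^2\Xi))$, for amplitudes and for cross sections. In (b), $\sum_cT_c\to2\pi\Xi$ as $M'\to\infty$, so all three meanings of $\Xi$ agree.

Our tools have classical origins. Hankel operators bound rational approximation errors from below [9,10]. Freeing the poles of an approximant is known to double its exponential rate for deterministic analytic functions [11,12]. Those results concern a fixed function whose number of poles tends to infinity. We need a random function, a fixed density of poles, and control of their widths.

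From now on $\Gamma=1$. Integrals of smooth functions against $\xi$ are defined path by path through integration by parts, so the integrand may depend on $\xi$.

*A Gaussian identity* — Both theorems rest on the following lemma. Its proof is Gaussian integration by parts, a standard device in random matrix theory [13].

**Lemma.** *Let $\psi$ be a smooth function on a compact interval with values in $\mathbb C^n$ or $L^2(\mathbb R)$. For $\eta>0$ put*

$$A=\int\psi(x)\psi(x)^T\xi(dx),\qquad R=\left(1+AA^\dagger/\eta^2\right)^{-1}.$$

*Then*

$$\int\left\langle\left(\psi(x)^\dagger R\,\psi(x)\right)^2\right\rangle dx=\eta^2\,\langle\operatorname{tr}(1-R)\rangle .\tag{11}$$

*Proof.* Approximating $\psi$ by step functions reduces the claim to $A=\sum_jy_j\psi_j\psi_j^T$ with independent standard complex Gaussians $y_j$. We have

$$\eta^2\operatorname{tr}(1-R)=\operatorname{tr}(AA^\dagger R)=\sum_jy_j\,\psi_j^TA^\dagger R\psi_j .$$

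Use $\langle y_jf\rangle=\langle\partial f/\partial\bar y_j\rangle$ and

$$\frac{\partial}{\partial\bar y_j}\,\psi_j^TA^\dagger R\psi_j=\left[\psi_j^T\left(1-A^\dagger RA/\eta^2\right)\bar\psi_j\right]\left[\psi_j^\dagger R\psi_j\right].$$

Since $A^T=A$, we have $1-A^\dagger RA/\eta^2=(1+A^\dagger A/\eta^2)^{-1}=\bar R$. The two brackets are therefore equal. ∎

*Derivation of the lower bound* — Let $F=\int_0^Lk_x\,\xi(dx)$. The difference $Z(E)-F(E)$ is Gaussian with variance $1-\int_0^L|k_x(E)|^2dx$. Hence $\|Z-F\|_4\to0$, and we may replace $Z$ by $F$ in Eq. (4).

Let $H^2_\pm$ be the Hardy spaces of the upper and lower half-planes, and let $\Pi_+$ project onto $H^2_+$. The $k_x$ are unit vectors in $H^2_+$. By the residue theorem, the Hankel operator of $F$ is

$$A=\frac1{\sqrt{2\pi}}\int_0^Lk_xk_x^T\,\xi(dx),\qquad Av=\Pi_+(Fv)\quad\text{for }v\in H^2_- .$$

Put $\rho(x)=k_x^\dagger Rk_x$, and let $[\,\cdot\,]$ denote the average over $x\in[0,L]$ and over the ensemble. We bound $\rho$ from both sides.

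The Lemma gives $[\rho^2]=(2\pi\eta^2/L)\langle\operatorname{tr}f(AA^\dagger)\rangle$ with $f(s)=s/(s+\eta^2)$. By concavity,

$$\langle\operatorname{tr}f(AA^\dagger)\rangle\le\operatorname{tr}f(\langle AA^\dagger\rangle),\qquad \langle AA^\dagger\rangle=\frac1{2\pi}\int_0^Lk_xk_x^\dagger\,dx .$$

The last operator has the same nonzero spectrum as the operator on $L^2[0,L]$ with kernel

$$\frac{k_x^\dagger k_y}{2\pi}=\frac1{2\pi}\int_0^\infty e^{-t}e^{i(x-y)t}\,dt .$$

Szegő's theorem for truncated convolutions [14] states that $L^{-1}\operatorname{tr}f$ of this operator tends to $(2\pi)^{-1}\int_0^\infty f(e^{-t})\,dt$. Therefore

$$\limsup_{L\to\infty}\,[\rho^2]\le\eta^2\ln(1+\eta^{-2}).\tag{12}$$

In the other direction, the Cauchy–Schwarz inequality and $\|A^\dagger u\|=\|A\bar u\|$ give, for every $u\neq0$,

$$\rho(x)\ge\frac{|k_x^\dagger u|^2}{\|u\|^2+\|A\bar u\|^2/\eta^2}.\tag{13}$$

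Write $B=\det S$ and $r=S_{ab}/\kappa$, and choose $u=Bk_x$. Then $\|u\|=1$ and $k_x^\dagger u=B(x+i/2)$. By unitarity, $B\overline{S_{ab}}$ is a cofactor of $S$ on the real axis. So $r\bar B$ extends to a bounded analytic function in the lower half-plane, and $\Pi_+(r\bar u)=0$. It follows that

$$\|A\bar u\|^2=\|\Pi_+((F-r)\bar u)\|^2\le\int|F-r|^2|k_x|^2\,dE .$$

Take the logarithm of Eq. (13) and average. Apply Jensen's inequality to the denominator, and use $[\ln\rho]\le\frac12\ln[\rho^2]$. With Eq. (12) we obtain, for all $\eta>0$,

$$e^{-\tau}\le\left(1+\Delta^2/\eta^2\right)\eta\sqrt{\ln(1+\eta^{-2})}.\tag{14}$$

The choice $\eta=\Delta$ gives the first inequality in Eq. (8); if $\Delta=0$, let $\eta\to0$. The second follows because $\Delta^2\ln(1+\Delta^{-2})$ is increasing and $\ln(1+12(1+\tau)e^{2\tau})\le3(1+\tau)$.

*Cross sections* — Now choose $u=BFk_x$ in Eq. (13). The function $|r|^2\bar B=\bar r\cdot r\bar B$ also extends boundedly to the lower half-plane. Hence

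$$A\bar u=\Pi_+\left((|F|^2-|r|^2)\,\bar B\,\bar k_x\right).$$

Furthermore $[\|u\|^2]\le1$ and $k_x^\dagger u=B(x+i/2)F(x+i/2)$. The variable $F(x+i/2)$ is circular Gaussian. For large $L$ its variance lies in $[1/5,1/2]$ throughout the window, and it tends to $1/2$ away from the edges. Thus $[\ln|F(x+i/2)|^2]\to-\ln2-\gamma_{\rm E}$, and the preceding argument completes the proof of Theorem 1. ∎

*Approaching the bound* — We cut the noise into blocks and approximate each block separately. Let $\theta$ be large, and put $\ell=\theta^5$, $I=[-\ell,\ell]$ and $F_I=\int_Ik_x\,\xi(dx)$. The letter $C$ denotes absolute constants that may change from line to line.

**Proposition.** *There is a rational function $r_I$, vanishing at infinity and with all poles in the lower half-plane, such that for real $E$*

$$\left\langle|F_I(E)-r_I(E)|^4\right\rangle^{1/4}\le\frac{\theta^Ce^{-2\pi\theta}}{1+|E|}.\tag{15}$$

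*It is determined by the noise on $I$ and is odd in that noise. The number of its poles and their moduli are at most $\theta^C$. The expected number and the expected total width of the poles are both at most $2\ell(\theta+C\ln^2\theta)$.*

We use the variable $w=E+i/2$, so that $F_I=\nu\int_I\xi(dx)/(w-x)$ with $\nu=i/\sqrt{2\pi}$. Let $x_1,\dots,x_n$ be the points of $\theta^{-1}\mathbb Z$ with $|x_j|\le\ell+\theta$. Then $n=2\ell\theta+O(\theta^2)$. Put

$$q_0(w)=\prod_j(w-x_j),\qquad\Omega(w)=q_0(w-i),\qquad v_0=q_0/\Omega .$$

For real $E$ we have $|v_0(w)|=1$, while on $I$ (Appendix B)

$$e^{-\pi\theta}|\sin\pi\theta x|\le|v_0(x)|\le Ce^{-\pi\theta}.\tag{16}$$

Let $\mathcal U$ and $\mathcal V$ be the spaces of functions $p/\Omega$ with polynomials $p$ of degree $<n$ and $\le n$, respectively. For nonzero $v\in\mathcal V$ define

$$\delta_v(w)=\frac{\nu}{v(w)^2}\int_I\frac{v(x)^2}{w-x}\,\xi(dx).\tag{17}$$

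Then

$$F_I-\delta_v=\frac{\nu}{v(w)^2}\int_I\frac{v(w)-v(x)}{w-x}\,\big(v(w)+v(x)\big)\,\xi(dx),\tag{18}$$

and the difference quotient belongs to $\mathcal U$ in either variable.

For $v=v_0$, Eq. (18) is a rational function with denominator $q_0^2$. Its error $\delta_{v_0}$ is Gaussian and satisfies the bound (15) by Eq. (16). But it has $2n$ poles, all of width one, which is twice the number we can afford.

To halve the number, we use a multipoint Padé approximant, as in Ref. [12]. Let $v=q/\Omega$, where $q$ is the monic polynomial of degree $n$ with

$$\int_Iu(x)v(x)\,\xi(dx)=0\qquad\text{for all }u\in\mathcal U .\tag{19}$$

The term $v(x)$ in the last factor of Eq. (18) now drops out. What remains has the form $p/q$ with $\deg p<n$. We delete its principal parts at poles with $\operatorname{Im}E>0$.

Appendix B defines an event $\mathcal G$, even in $\xi$ and of probability at least $1-1/\theta$. On $\mathcal G$ the resulting function exists and obeys the bound (15) pointwise. Appendix C shows that the zeros $w_j$ of $q$ satisfy $|w_j|\le\theta^2\ell$ on $\mathcal G$, and that

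$$\Big\langle 1_{\mathcal G}\sum_j|\operatorname{Im}w_j|\Big\rangle\le C\ell\ln^2\theta .\tag{20}$$

Let $r_I$ be this function on $\mathcal G$, and let $r_I=F_I-\delta_{v_0}$ otherwise. A pole at $w_j$ has width $1-2\operatorname{Im}w_j$. So the expected number and total width of the poles are at most $n(1+1/\theta)+C\ell\ln^2\theta$. This proves the Proposition. ∎

Now take $\theta=\Xi-C_1\ln^2\Xi$, with the constant $C_1$ so large that both expectations are at most $2\ell(\Xi-1)$. Let $L$ run through the multiples of $2\ell$, tile $[0,L]$ by translates of $I$, and let $r=P/Q$ be the sum of their approximants. Here $Q$ is monic and has the poles of all blocks as its zeros. The errors of the blocks are independent and symmetric. The fourth moment of their sum is therefore at most three times the squared sum of their squared $L^4$ norms. By Eq. (15),

$$\sup_E\left\langle|F(E)-r(E)|^4\right\rangle^{1/4}\le\theta^Ce^{-2\pi\theta}\le\exp\left(-2\pi\Xi+C\ln^2\Xi\right).\tag{21}$$

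Orthogonality of the block errors also gives $\langle\int|r|^2dE\rangle\le CL$. By Hölder's inequality, a bound of the form (21) on $\|S_{ab}/\kappa-F\|_4$ implies both bounds in Eq. (10).

The equalities (9) are reached by *padding*. At the center of each block we add an independent, bounded random number of poles of one deterministic width. The mean of this number and the width are chosen to satisfy Eq. (9).

*Two channels* — We use the following realization theorem [15]. A rational, causal and unitary $S$ with $S(\infty)=1$ has the form (1), with the poles of $\det S$ as its resonances. To see this, expand $-i(1-S)(1+S)^{-1}$ in partial fractions as $\pi W^\dagger(E-H)^{-1}W$, with $H$ of minimal size.

Write $Q^*(E)=\overline{Q(\bar E)}$. Let $\tilde Q$ be the monic polynomial with zeros in the lower half-plane and $\tilde Q\tilde Q^*=QQ^*+\kappa^2PP^*$. Following Darlington [16], put

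$$S=\frac1{\tilde Q}\begin{pmatrix}Q^*&\kappa P\\-\kappa P^*&Q\end{pmatrix}.\tag{22}$$

This matrix is causal and unitary, equals $1$ at infinity, and has determinant $\tilde Q^*/\tilde Q$. Its element $S_{12}$ is $\kappa rO$, where $O=Q/\tilde Q$.

We have $\ln O\in H^2_+$, and $\operatorname{Re}\ln O=-\frac12\ln(1+\kappa^2|r|^2)$ on the real axis. Therefore

$$\int|1-O|^2\,dE\le\int|\ln O|^2\,dE\le2\kappa^2\int|r|^2\,dE .$$

Since $|O|\le1$, it follows that

$$\|rO-F\|_4\le\|r-F\|_4+\|F\|_8\|1-O\|_8\le\|r-F\|_4+C\kappa^{1/4}.$$

For $\kappa=e^{-8\pi\Xi}$ the last term is $Ce^{-2\pi\Xi}$.

The coefficient of $1/E$ in $\ln O$ shows that passing from $Q$ to $\tilde Q$ increases the total width by $\pi^{-1}\int\ln(1+\kappa^2|r|^2)\,dE$. Its expectation is at most $C\kappa^2L<L$, so there is still room for padding. We multiply the first column of $S$ by the Blaschke product of the padding poles, which leaves $S_{12}$ unchanged. This proves Theorem 2(a). Parts (b) and (c) are proved in Appendix D.

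*Comparison with the Heidelberg model* — The corrections found in Refs. [6,7] are generically of order $1/\Xi$. Theorem 2(c) keeps the GUE Hamiltonian, the weak channels and the Weisskopf estimate, and yet its corrections are exponentially small. So GUE level statistics do not force a power law when the couplings may depend on $H$. Theorem 2(a) shows that many channels are not necessary either. There $\sum_cT_c\le2$, so no positive lower bound on $\Delta$ in terms of $\sum_cT_c$ alone can hold.

References [6,7] study the distribution at a single energy, whereas $\Delta$ compares whole functions. Our upper bound therefore also holds for the single-energy distribution, in Wasserstein distance and with the energy drawn from the window. Our lower bound concerns the whole function only. It needs no asymptotics in $\Xi$: for the experimental value $\Xi=1.424$ of Ref. [6], it gives $\Delta\ge10^{-5}$.

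The exponent has a simple heuristic reading. In the time domain, $Z$ is white noise damped by $e^{-\Gamma t/2}$. Each resonance supplies two complex parameters. As in harmonic inversion [17], the resonances can then fit the signal up to twice the Heisenberg time, $t=4\pi/D$. What remains has amplitude $e^{-2\pi\Xi}$.

*Conclusion* — Causality and unitarity alone limit the speed of the Ericson transition. At given resonance density and mean width, the smallest root-mean-square distance from Ericson's random function is $\exp(-2\pi\Xi+O(\ln^2\Xi))$, for amplitudes and for cross sections. The lower bound holds in every symmetry class. We have not shown that time-reversal invariant systems attain its exponent, and we have not determined the subexponential factor.

## References

[1] T. Ericson, Phys. Rev. Lett. **5**, 430 (1960); Ann. Phys. (N.Y.) **23**, 390 (1963).

[2] D. Agassi, H. A. Weidenmüller, and G. Mantzouranis, Phys. Rep. **22**, 145 (1975).

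[3] J. J. M. Verbaarschot, H. A. Weidenmüller, and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[4] S. Kumar *et al.*, Phys. Rev. Lett. **111**, 030403 (2013).

[5] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[6] S. Köhnes, J. Che, B. Dietz, and T. Guhr, arXiv:2603.12068.

[7] S. Köhnes and T. Guhr, arXiv:2610.00624 and arXiv:2610.25103.

[8] R. M. Gray, D. L. Neuhoff, and P. C. Shields, Ann. Probab. **3**, 315 (1975).

[9] V. M. Adamyan, D. Z. Arov, and M. G. Krein, Math. USSR Sb. **15**, 31 (1971).

[10] L. Baratchart, S. Chevillard, and T. Qian, arXiv:1501.01161.

[11] O. G. Parfenov, Math. USSR Sb. **59**, 497 (1988).

[12] A. A. Gonchar and E. A. Rakhmanov, Math. USSR Sb. **62**, 305 (1989).

[13] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices* (AMS, 2011).

[14] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications* (University of California Press, 1958), Ch. 8.

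[15] M. S. Livšic, *Operators, Oscillations, Waves* (AMS, 1973).

[16] S. Darlington, J. Math. and Phys. **18**, 257 (1939).

[17] V. A. Mandelshtam and H. S. Taylor, J. Chem. Phys. **107**, 6756 (1997).

[18] M. Simonius, Phys. Lett. B **52**, 279 (1974); P. A. Moldauer, Phys. Rev. C **11**, 426 (1975).

[19] G. Szegő, *Orthogonal Polynomials* (AMS, 1939), Sec. 2.2.

[20] K. Fan and G. Pall, Canad. J. Math. **9**, 298 (1957).

## End Matter

*Appendix A: Overlap and transmission coefficients* — In settings (i) and (ii), $|\det S|$ is a product of one factor per resonance. A resonance contributes to $-\ln|\det S(x+i\Gamma/2)|^2$ a nonnegative function of $x$, with integral

$$\int\ln\frac{(x-E_j)^2+(\Gamma+\Gamma_j)^2/4}{(x-E_j)^2+(\Gamma-\Gamma_j)^2/4}\,dx=2\pi\min(\Gamma,\Gamma_j).$$

Summing over the resonances gives Eq. (6) in setting (i). In setting (ii), Campbell's formula gives $\tau=(2\pi/D)\langle\min(\Gamma,\Gamma_j)\rangle$, and Eq. (6) follows again.

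For Eq. (7) we use the argument behind the Moldauer–Simonius relation [18]. By subharmonicity, $\ln|\det S(iY)|^2$ is at most its Poisson average over the line $\operatorname{Im}E=\Gamma/2$. Let $Y\to\infty$. By the ergodic theorem, $S(iY)\to\langle S\rangle$ and the Poisson average tends to $-\tau$. Hence $\prod_c(1-T_c)=|\det\langle S\rangle|^2\le e^{-\tau}$.

*Appendix B: Error of the Padé approximant* — The product formula for the sine gives

$$|v_0(x)|^2=\frac{\sin^2\pi\theta x}{\sin^2\pi\theta x+\sinh^2\pi\theta}\prod_{y\in\theta^{-1}\mathbb Z,\ |y|>\ell+\theta}\left(1+\frac1{(x-y)^2}\right).$$

For $x\in I$ the last product lies between $1$ and $e^4$. This proves Eq. (16).

Let $\|\cdot\|_I$ be the supremum norm on $I$. Since $|\Omega'/\Omega|\le n$ on $I$, the modulus of $\Omega$ varies by at most a factor $e$ on intervals of length $1/n$. Markov's inequality for polynomials on these intervals gives, for $u\in\mathcal V$,

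$$\|u'\|_I\le\theta^C\|u\|_I,\qquad\text{and hence}\qquad\|u\|_I\le\theta^C\|u\|_{L^2(I)}.\tag{B1}$$

Put $\beta=\sup_{x\in I}|\xi([-\ell,x])|$. Doob's inequality gives $\langle\beta^2\rangle\le8\ell$, and integration by parts gives

$$\Big|\int_If\,\xi(dx)\Big|\le\beta\left(\|f\|_I+2\ell\|f'\|_I\right).\tag{B2}$$

Let $\psi(x)$ be the column formed from an $L^2(I)$-orthonormal basis of $\mathcal U$. For a smooth nonvanishing $m$, define the $n\times n$ matrix $X[m]=\int_Im\,\psi\psi^T\xi(dx)$. Apply the Lemma to $\sqrt m\,\psi$. Since $\int_I\psi^\dagger R\psi\,dx=\operatorname{tr}R$, the Cauchy–Schwarz inequality gives $\langle(\operatorname{tr}R)^2\rangle\le2\ell n\eta^2/\min_I|m|^2$. A singular value at most $\eta$ forces $\operatorname{tr}R\ge1/2$. Therefore

$$\operatorname{Prob}\left(\|X[m]^{-1}\|\ge1/\eta\right)\le\frac{8\ell n\,\eta^2}{\min_I|m|^2}.\tag{B3}$$

In particular, $X[1]$ is almost surely invertible, so Eq. (19) determines $q$.

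Put $\zeta=1/(w+i)$ and

$$m_\zeta(x)=1-(x+i)\zeta=\frac{w-x}{w+i}.$$

The real energies, including infinity, correspond to a circle $\mathcal C$ in $|\zeta|\le2/3$. On this circle, $\theta^{-C}\le|m_\zeta(x)|\le\theta^C$ for $x\in I$.

Suppose that $|\zeta|\le1$, that $X[m_\zeta]$ is invertible, and that $v_0(w)$ is finite and nonzero. Put $\lambda=v(w)/v_0(w)$. The function $v-\lambda v_0\in\mathcal V$ vanishes at $w$, so it equals $m_\zeta\psi^T\alpha$ for some $\alpha\in\mathbb C^n$. This includes $w=\infty$, where $\lambda=1$. Equation (19) becomes

$$X[m_\zeta]\,\alpha=-\lambda\int_I\psi\,v_0\,\xi(dx).$$

With Eqs. (16), (B1) and (B2) we conclude that

$$\|v\|_I\le Ce^{-\pi\theta}\left(1+\theta^C\beta\,\|X[m_\zeta]^{-1}\|\right)\left|\frac{v(w)}{v_0(w)}\right|.\tag{B4}$$

Let $\mathcal G$ be the event that

$$\beta\le\theta^4,\qquad\max_{\zeta\in\mathcal C}\|X[m_\zeta]^{-1}\|\le\theta^{C_2},\qquad\max_j|w_j|\le\theta^2\ell .$$

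The first condition fails with probability $O(\theta^{-3})$. When it holds, $X[m_\zeta]$ is $\theta^C$-Lipschitz in $\zeta$. Apply Eq. (B3) on a net of $\mathcal C$ with spacing $\eta\theta^{-C}$. It shows that the first condition holds and the maximum exceeds $1/\eta$ with probability at most $\theta^C\eta$. For a large constant $C_2$ and $\eta=\theta^{-C_2}$, this is at most $\theta^{-2}$. By Appendix C, the third condition fails with probability $O(\theta^{-2}\ln\theta)$. So $\operatorname{Prob}(\mathcal G)\ge1-1/\theta$.

On $\mathcal G$, consider an annulus of width $\theta^{-C_3}$ around $\mathcal C$, with $C_3$ a large constant. Throughout this annulus, $\|X[m_\zeta]^{-1}\|\le2\theta^{C_2}$ and $\min_I|m_\zeta|\ge\theta^{-C}$. Also $1/2\le|v_0|\le2$ there, because $v_0=\prod_jm_\zeta(x_j)/m_\zeta(x_j+i)$, and each factor has logarithmic derivative at most $\theta^C$. Equations (B1), (B2) and (B4) then show that

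$$(w+i)\,\delta_v=\frac{\nu}{v(w)^2}\int_I\frac{v(x)^2}{m_\zeta(x)}\,\xi(dx)$$

is analytic in the annulus and bounded by $\theta^Ce^{-2\pi\theta}$. In particular, $p/q$ has no pole at a real energy.

The half-plane $\operatorname{Im}E>0$ is the interior of $\mathcal C$. Deleting the principal parts of $p/q$ there replaces $(w+i)\delta_v$ by its Cauchy integral over the outer boundary of the annulus. On $\mathcal C$ this costs another factor $\theta^C$. The bound (15) therefore holds pointwise on $\mathcal G$.

*Appendix C: Widths of the poles* — Let $\mu$ be the arcsine probability measure on $I$. The Green's function of $\mathbb C\setminus I$ is

$$g(w)=\int\ln|w-x|\,d\mu(x)-\ln(\ell/2),$$

and $w=\ell\cosh(g+i\varphi)$ for some real $\varphi$. By definition,

$$\sum_jg(w_j)=\sum_jg(x_j)+\int\ln|v/v_0|\,d\mu .$$

Only $O(\theta^2)$ of the $x_j$ lie outside $I$, and each has $g(x_j)\le\sqrt{2\theta/\ell}$. So the first sum on the right is $O(1)$. Hölder's inequality with exponents $3$ and $3/2$ gives $\int\ln|\sin\pi\theta x|\,d\mu\ge-C$. Combining Eq. (16), Eq. (B4) at $w=\infty$, and Eq. (B3), we find

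$$\Big\langle\sum_jg(w_j)\Big\rangle\le C\ln\theta .\tag{C1}$$

For $|w|\le12\ell$ we have $|\operatorname{Im}w|\le\ell\sinh g\le C\ell g$. Zeros in this disk therefore contribute at most $C\ell\ln\theta$ to Eq. (20).

For the distant zeros, put

$$\mathcal J(t)=\Big\langle\sum_j\ln_+(|w_j|/t)\Big\rangle .$$

Since $|w|\le\ell e^{g(w)}$, Eq. (C1) gives $\mathcal J(2\ell)\le C\ln\theta$. We claim that

$$\mathcal J(t)\le\frac{4\ell}{t}\,\mathcal J(2\ell)\qquad\text{for }t\ge4\ell .\tag{C2}$$

For smooth real $h$ on $I$, let $\Phi[h]=\langle\ln|\det X[e^h]|\rangle$. It is finite by Eq. (B3), and it has three further properties.

1. Multiplying $\xi$ by a deterministic function of modulus one preserves its law. Hence $\langle\ln|\det X[m]|\rangle=\Phi[\ln|m|]$.
2. Increasing $h$ amounts in law to adding an independent circular Gaussian matrix, which cannot decrease $\Phi$, by subharmonicity. Also $\Phi[h+s]=\Phi[h]+ns$ for constants $s$. So $\Phi$ is Lipschitz in the supremum norm.
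3. The function $z\mapsto\langle\ln|\det X[e^{h_0+zh_1}]|\rangle$ is subharmonic and depends only on $\operatorname{Re}z$. So $\Phi$ is convex.

Heine's formula [19] reads $q(w)=\det X[w-x]/\det X[1]$. Put $h_w(x)=\ln|1-x/w|$. For $t\ge2\ell$, Jensen's formula shows that $\mathcal J(t)$ is the average of $\Phi[h_w]-\Phi[0]$ over $|w|=t$.

As a function of $w$, $h_w$ is harmonic for $|w|>\ell$ and vanishes at infinity. Let $p(w,w')$ be the Poisson kernel for the exterior of the circle $|w'|=2\ell$. For $|w|=t$ it is at least $1-\epsilon$, where $\epsilon=4\ell/t$. Since $h_{w'}$ averages to zero over that circle,

$$h_w=\operatorname{avg}_{w'}\left(p(w,w')-1+\epsilon\right)h_{w'}+(1-\epsilon)\cdot0 .$$

This is a convex combination. Apply the convex functional $\Phi-\Phi[0]$ and average over $\arg w$. This gives Eq. (C2).

The expected number of zeros with $|w_j|>3t$ is at most $\mathcal J(t)\le C\ell\ln\theta/t$. Taking $3t=\theta^2\ell$ gives the probability estimate used in Appendix B. Each of the $O(\ln\theta)$ dyadic shells between $12\ell$ and $\theta^2\ell$ contributes at most $C\ell\ln\theta$ to $\langle\sum_j|w_j|\rangle$. This proves Eq. (20).

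*Appendix D: Weak channels and GUE Hamiltonians* — For part (b), pad the blocks first and assign them cyclically to $M'$ channels. Let $Q_c$ be the monic polynomial whose zeros are the poles assigned to channel $c$. Realize $Q_c^*/Q_c$ as a one-channel system $(H_c,W_c)$.

No resonance of this system is real, so $W_c$ is a cyclic vector for $H_c-i\pi W_cW_c^\dagger$. As $U_c$ ranges over all vectors, the functions

$$-2\pi i\,U_c^\dagger\left(E-H_c+i\pi W_cW_c^\dagger\right)^{-1}W_c$$

therefore range over all $p/Q_c$ with $\deg p<\deg Q_c$. Choose $U_c$ to obtain the sum of the approximants assigned to $c$. Put

$$H'=\bigoplus_cH_c,\qquad W_a=\sqrt\kappa\,\bigoplus_cU_c,\qquad W_b=\sqrt\kappa\,\bigoplus_cW_c ,$$

and keep the $M'$ channels $W_c$.

Let $\kappa\to0$ at fixed $L$. Uniformly in the closed upper half-plane, $S_{ab}/\kappa\to r$ and $S\to\operatorname{diag}(1,1,Q_1^*/Q_1,\dots,Q_{M'}^*/Q_{M'})$. The total width also converges. Fix $\kappa\le1/L$ so small that these limits are reached to within $1/L$, outside an event of probability at most $1/L$. On that event set $W_a=W_b=0$. It contributes $o(1)$ to the errors, so Eqs. (9) and (10) hold.

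The blocks are independent, and their poles have bounded widths and lie within a bounded distance of them. At $E=L/2+i\sqrt L$, the law of large numbers gives

$$-\ln\left|\frac{Q_c^*}{Q_c}\right|^2=(1+o(1))\sum_{j\in c}\frac{2\sqrt L\,\Gamma_j}{(E_j-L/2)^2+L}\ \longrightarrow\ \frac{2\pi\Xi}{M'}$$

in probability. This proves part (b).

For part (c), note that the levels of $H_c$ are the solutions of $Q_c^*/Q_c=-1$. The derivative of the phase of $Q_c^*/Q_c$ is $2\pi$ times a sum of normalized Lorentzians, one for each pole. By the law of large numbers, the counting function of $H'$ is therefore

$$\min(\max(E,0),L)/D+o(L),$$

uniformly in $E$ and in probability.

Let $H$ be an independent GUE matrix with mean spacing $D$ at $E=0$. If its dimension is large enough, it has $E/D+o(L)$ levels in $[0,E]$, uniformly for $E\le L$ and in probability. Choose a deterministic integer $d=o(L)$ that exceeds the sum of these two discrepancies with probability tending to one.

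Let $N$ be the size of $H'$. Select $N+2d$ levels of $H$ as follows:

- all levels in $[0,L]$;
- $d$ levels below both zero and the spectrum of $H'$;
- the remainder above both $L$ and the spectrum of $H'$.

Such levels exist with probability tending to one if the dimension of $H$ is large enough. The counting function of the selected levels exceeds that of $H'$ by an amount between $0$ and $2d$. Equivalently, the ordered levels obey $\lambda_j\le\lambda_j'\le\lambda_{j+2d}$.

By the theorem of Fan and Pall [20], these inequalities imply that $H'=V^\dagger HV$ for an isometry $V$ into the span of the selected eigenvectors. Apply $V$ to the coupling vectors of part (b). Add $2d$ channels with coupling vectors $\Lambda f_1,\dots,\Lambda f_{2d}$, where the $f_i$ are an orthonormal basis of the complement of the range of $V$ in that span. All other levels of $H$ remain uncoupled.

Let $\Lambda\to\infty$. The Schur complement formula shows that $S$ tends to the direct sum of the matrix of part (b) and $-1_{2d}$, locally uniformly in the closed upper half-plane. The transmission coefficients of the new channels thus tend to zero. For each realization, the energy integrals in Eqs. (3) and (5) converge as well.

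Fix $\Lambda$ so large that all these limits are reached to within $1/L$, outside an event of probability at most $1/L$. On the exceptional events set $W=0$. Their probability tends to zero, so they contribute $o(1)$ to the errors, and they contribute nothing to $\tau$. This proves part (c) and completes the proof of Theorem 2. ∎
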